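# The Limits of Hull Queries for Multiwinner Voting with Euclidean Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Springham, Elkind, de Keijzer and Polukarov showed that, in large random elections with interval preferences, a proportional committee can be found with probability 1 using an expected number of queries per voter that is independent of the number $m$ of candidates. They proposed *point* and *hull* queries for extending this result to $\mathbb R^d$. We determine when the extension is possible for voters who approve open Euclidean balls drawn from a known distribution. Let $k\ge2$ be the committee size, and let $\rho$ bound the ratio between any two radii. For $d\ge3$ and every $\rho>1$, there are distributions on which guaranteeing Justified Representation (JR) with probability 1 takes at least $(1-1/k)(m-k)-1$ queries per voter, whereas $m$ queries reveal the entire ballot. In the plane, for fixed $k$ and large electorates, the worst-case cost grows as $\Theta(\min\{m,\log\log\rho\})$. For equal radii, fixed $d$, large electorates and $m\ge k^2$, it is $\Theta(\log k)$. The lower bounds hold for JR, and the upper bounds hold for the core.

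## 1 Introduction

Proportionality axioms for multiwinner voting refer to complete approval ballots. When there are thousands of candidates, such ballots cannot be collected, and an organizer must rely on a few questions to each voter. This is plausible when preferences are spatial, because one answer can then rule out many candidates at once.

Springham et al. [14] made this precise on the line. In their Random Interval Voter (RIV) model with $\sigma$ segments, they find a PJR+ committee of size $k$ with probability 1. If the electorate is large, they use $O(\log(\sigma k))$ queries per voter in expectation, however large the number $m$ of candidates is.

Their motivating problem is more general: voters and candidates lie in $\mathbb R^d$, and a voter approves the candidates within some distance of her ideal point. For higher dimensions they propose two queries. A *point query* asks whether the voter approves a given candidate. A *hull query* asks whether her whole approval region lies inside a given convex polytope. They ask whether their results extend beyond one dimension, and they also ask for lower bounds on the expected number of queries.

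We answer both questions for Euclidean balls. The answer depends on the dimension and on whether voters differ in how far from their ideal point they are willing to go.

**Our contributions.** Suppose that any two radii differ by a factor of at most $\rho$, and that $2\le k<m$. The table shows our bounds on the expected number of point and hull queries per voter, in the worst case over candidate positions and voter distributions.

| Setting | Lower bound (JR) | Upper bound (core) |
|---|---|---|
| $d\ge3$, any $\rho>1$ | $(1-\frac1k)(m-k)-\delta$, for any $\delta>0$ | $m$ (trivial) |
| $d=2$ | $(1-\frac1k-o(1))\min\{m,\log\log\rho\}$ | $\min\{m,\ \log\log(2\rho)+O(k^2)\}$ |
| $\rho=1$, any $d$ | $\log k-1$, if $m\ge k^2$ | $O_d(\log k)$ |

As in [14], the algorithm knows the distribution and must be correct with probability 1. The lower bounds hold for any number $n$ of voters, and the nontrivial upper bounds need $n\ge4k^2(k+1)^2\ln m$. The $o(1)$ term is for fixed $k$, as $\min\{m,\log\log\rho\}\to\infty$. We count queries only, and make no claim about running time.

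Our main result is the first row. In three dimensions, an arbitrarily small variation in the radii makes hull queries almost useless. This happens even though the candidates are collinear and each voter approves at most one of them. The other rows show that neither the third dimension nor the variation can be dropped: for fixed $k$, $\rho$ and $d\ge2$, a bound independent of $m$ is attainable for large electorates if and only if $d=2$ or $\rho=1$.

**Outline.** Section 2 discusses related work. Sections 3 and 4 define the axioms and the model. Section 5 constructs the hard instances, and Section 6 gives the algorithms. Section 7 concludes. One geometric lemma is proved in Appendix A.

## 2 Related Work

The closest work besides [14] is its sequel [15]. For any distribution over axis-parallel boxes and a sufficiently large electorate, it finds an EJR+ committee with $O(d\log(dk))$ queries per voter. In particular, this covers arbitrary intervals on the line. Its queries test containment in axis-parallel halfspaces. We show that no analogous result holds for balls, even with containment tests for arbitrary convex sets. To our knowledge, no lower bound was known for point and hull queries. Our algorithms use the scheme of [14, 15]: guess a committee, verify it, and elicit everything if verification fails.

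Halpern et al. [8] and Brill and Peters [4] study queries about small sets of candidates under unrestricted preferences. Kehne [11] bounds the number of complete ballots that must be sampled, and Connor [7] studies feedback in the form of axiom violations. The lower bounds in this literature concern other kinds of access to the voters.

In learning theory, a hull query is a superset query [1] restricted to convex sets. Our planar algorithm uses the leave-one-out argument behind the *inference dimension* of Kane, Lovett, Moran and Zhang [10]. They also find a gap between two and three dimensions, for learning halfspaces from comparisons. Extracting rapidly growing homogeneous subsequences, as we do in Appendix A, is a standard Ramsey technique (see [5]). Our algorithm for equal radii uses prune-and-search [13] with cuttings [6, 12]. Balls of almost equal radii tangent to a common line appear, for a different purpose, in a recent lower bound for $\varepsilon$-nets [16].

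## 3 Preliminaries

We write $[t]=\{1,\dots,t\}$, and $\log$ is to base 2. An *election* has a set $V$ of $n$ voters, a set $C$ of $m$ candidates, a committee size $k$ with $2\le k<m$, and a ballot $A(v)\subseteq C$ for each $v\in V$. A *committee* is a set of $k$ candidates.

**Definition 1 (JR and the core [2]).** A committee $W$ satisfies *JR* if, for every $c\notin W$, fewer than $n/k$ voters approve $c$ and no member of $W$. It is in the *core* if, for every nonempty $T\subseteq C$, fewer than $|T|n/k$ voters have $|A(v)\cap T|>|A(v)\cap W|$.

Core stability implies PJR+ [14], and both PJR+ and EJR+ imply JR [4]. Thus our lower bounds apply to all these axioms, and our upper bounds apply to PJR+.

Becker, Greger and Peters [3] proved that the core is always nonempty. More precisely, for every election and every quota $\eta$ with $n/(k+1)<\eta\le n/k$, some committee $W$ has the following property: for every nonempty $T\subseteq C$, fewer than $\eta|T|$ voters have $|A(v)\cap T|>|A(v)\cap W|$.

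**Lemma 1.** *For every distribution over ballots $A\subseteq C$, there is a committee $W$ such that $\Pr[|A\cap T|>|A\cap W|]\le |T|/(k+1)$ for all $T\subseteq C$.*

*Proof.* Apply the theorem of [3] to elections whose ballot frequencies converge to the distribution, with $\eta/n\to1/(k+1)$. Some committee occurs infinitely often, and it satisfies the limiting inequalities. ∎

## 4 The Ball Model

The following is the $d$-dimensional Random Euclidean Voter model of [14], with approval regions restricted to balls.

**Definition 2.** A *$(d,\rho)$-ball model* consists of a closed bounded interval $I$, a finite set $C\subset I^d$, and a distribution $\mathcal D$ over open Euclidean balls in $I^d$ with radii in $[r_0,\rho r_0]$, for some $r_0>0$. Each voter $v$ independently draws a ball $A^*(v)$ from $\mathcal D$, and her ballot is $A(v)=A^*(v)\cap C$.

Using closed balls changes nothing if, with probability 1, no candidate lies on the boundary of the ball. All our lower-bound constructions have this property.

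### 4.1 Queries

The query $\mathrm{Point}(c,v)$ is defined for candidates $c\in C$, and reveals whether $c\in A^*(v)$. The query $\mathrm{Hull}(P,v)$ is defined for every finite $P\subset I^d$, and reveals whether $A^*(v)\subseteq\operatorname{conv}P$.

A *polyhedron* is a finite intersection of closed halfspaces. For any polyhedron $H$, one hull query on the vertices of $H\cap I^d$ reveals whether $A^*(v)\subseteq H$. We call this *querying $H$*.

An algorithm knows the model, $n$ and $k$. It may be randomized, and each query may depend on all earlier answers of all voters. It is *zero-error* for an axiom if, with probability 1, it outputs a committee that satisfies the axiom in the sampled election. Its *cost* is the expected total number of queries divided by $n$.

The zero-error requirement is the guarantee provided in [14, 15], and it is essential for lower bounds. Without it, a large election could use the committee of Lemma 1 and make no queries.

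## 5 Lower Bounds for JR

**Theorem 1.** *Let $2\le k<m$. The following hold for every number of voters.*

*(a) For all $d\ge3$, $\rho>1$ and $\delta>0$, there is a $(d,\rho)$-ball model with $m$ candidates in which every zero-error JR algorithm has cost at least $(1-1/k)(m-k)-\delta$. The same holds for $d=2$ if $\rho$ is sufficiently large in terms of $m$ and $\delta$.*

*(b) Let $\mu=\min\{m,\log\log\rho\}$. There is a $(2,\rho)$-ball model with $m$ candidates in which every zero-error JR algorithm has cost at least $(1-1/k-o(1))\mu$, for fixed $k$ and $\mu\to\infty$.*

The idea is to give each voter a random index that affects her ball but not her ballot. We arrange that a hull query says nothing about the ballot unless it is tailored to the right index. If there are many indices, finding the right one takes longer than asking about every candidate.

**Definition 3.** Let $C=\{c_1,\dots,c_m\}$. A *mask of length $L$* is a family of balls $B(i,a)$, with *index* $i\in[L]$ and *type* $a\in\{0,\dots,m\}$, such that:

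- (M1) $B(i,0)\cap C=\varnothing$, and $B(i,a)\cap C=\{c_a\}$ for $a\ge1$.
- (M2) For all $i_1<i_2<i_3$ and all types $a_1,a_2,a_3$,
$$B(i_2,a_2)\subseteq\operatorname{conv}\big(B(i_1,a_1)\cup B(i_3,a_3)\big).$$

Given a mask and $p\in(0,1]$, the distribution $\mathcal D_p$ draws the index uniformly from $[L]$. Independently, it gives each type in $[m]$ probability $p/m$, and type 0 probability $1-p$.

**Lemma 2.** *For every $q\in[m]$, every zero-error JR algorithm for $\mathcal D_p$ has cost at least*
$$q\left[\Big(1-\frac1k\Big)\Big(1-\frac km\Big)-\frac{pq}{m}-\frac{2^{q+1}}{L}\right].$$
*The bound remains valid if we add candidates that lie in no ball of the mask, and if containment in any convex set may be queried.*

*Proof.* There are finitely many profiles of positive probability. Hence, for almost every choice of its random bits, the algorithm is correct on all of them. We may therefore assume that it is deterministic.

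Let $Q_v$ be the number of queries to $v$. For $j\in[m]$, say that $c_j$ is *excluded* for $v$ if no ball of type $j$ is consistent with her answers. Let $Z_v$ be the number of candidates excluded for $v$ at termination.

Suppose that some unelected $c_j$ is not excluded for at least $n/k$ voters. Replace their balls by consistent balls of type $j$. The new profile has positive probability, and the algorithm runs on it exactly as before. Its output now violates JR, a contradiction. Since at least $m-k$ of the $c_j$ are unelected,
$$\sum_{v\in V}Z_v\ge(m-k)(1-1/k)\,n.\tag{1}$$

We next bound $Z_v$ from above. Say that a convex set $H$ *splits* index $i$ if it contains some but not all balls of index $i$. By (M2), $H$ splits at most two indices, namely the smallest and the largest for which it contains a ball.

Fix the balls of all voters other than $v$. The queries to $v$ then form a binary decision tree. Consider two events:

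- $E_1$: one of the first $q$ queries to $v$ is a hull query that splits her index.
- $E_2$: $E_1$ fails, and one of the first $q$ queries to $v$ is a point query answered "yes".

The first $q$ levels of the tree have fewer than $2^q$ nodes, so $\Pr[E_1]\le2^{q+1}/L$.

To bound $\Pr[E_2]$, fix the index $i$. Follow the path that answers "no" to each point query, and answers each hull query as all balls of index $i$ do. Stop at a leaf, at a query that splits $i$, or after $q$ queries. This path does not depend on the type. Under $E_2$, the voter follows it until she first approves a candidate, so her candidate is one of at most $q$ named on the path. Thus $\Pr[E_2]\le pq/m$.

Suppose that neither event occurs and $Q_v\le q$. If $v$ has index $i$ and was not asked about $c_j$, then $B(i,j)$ is consistent with all her answers. Hence $Z_v\le Q_v$. If instead $Q_v>q$, then $Z_v\le m\le(m/q)Q_v$. In all cases,
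$$Z_v\le\frac mq\,Q_v+m\cdot\mathbb 1[E_1\cup E_2].$$
Taking expectations, summing over $v$ and using (1) proves the lemma. ∎

It remains to construct long masks. We place the candidates on a line and use large balls that barely cut this line. In three dimensions, we can move the centre along a straight path on which the required radius is a strongly convex function of the position. The convex hull of two balls then contains the balls between them with room to spare. In the plane the required radius is almost linear, and we need radii at many scales.

**Lemma 3.** *For all $m$ and $L$, there is a mask of length $L$*

*(a) in $\mathbb R^d$, for any $d\ge3$, with radius ratio at most any prescribed $\rho>1$;*

*(b) in $\mathbb R^2$, with radius ratio at most $(12m)^{L-1}$.*

*Proof.* Put $c_j=(2j,0,\dots,0)$. We choose vectors $y_i\in\mathbb R^{d-1}$ below, and give $B(i,a)$ centre $(2a,y_i)$ and radius $\sqrt{1+|y_i|^2}$. This ball meets the first axis in $(2a-1,2a+1)$, so (M1) holds.

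For (M2) we use two facts. First, the convex hull of two balls contains every ball obtained by taking the same convex combination of their centres and of their radii. Second, a ball contains another if its radius exceeds the other's by at least the distance between their centres.

(a) Choose an integer $g\ge1$ with $\sqrt{1+g^{-2}}\le\rho$, and set
$$Z=16mLg,\qquad Y=gLZ,\qquad y_i=(Y,iZ,0,\dots,0).$$
The radius of $B(i,a)$ is $r(iZ)$, where $r(s)=\sqrt{1+Y^2+s^2}$. Since $iZ\le Y/g$, the radius ratio is at most $\rho$. For $0\le s\le Y$ we have
$$r''(s)=\frac{1+Y^2}{r(s)^3}\ge\frac1{2r(s)}\ge\frac1{4Y}.$$
Take the convex combination of $B(i_1,a_1)$ and $B(i_3,a_3)$ whose centre has third coordinate $i_2Z$. This centre differs from that of $B(i_2,a_2)$ only in the first coordinate, and by at most $2m$. By the bound on $r''$, its radius exceeds $r(i_2Z)$ by at least
$$\frac{(i_2-i_1)(i_3-i_2)Z^2}{8Y}\ge\frac{Z^2}{8Y}=2m.$$
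This proves (M2).

(b) Set $y_i=(12m)^i$, which gives the stated radius ratio. For $y\ge1$,
$$y+\frac1{3y}\le\sqrt{1+y^2}\le y+\frac1{2y}.$$
Write $\alpha,\beta,\gamma$ for $y_{i_1},y_{i_2},y_{i_3}$, and let $G=(\alpha+\gamma)/2-\beta\ge\gamma/4$. Take the average of $B(i_1,a_1)$ and $B(i_3,a_3)$. Its radius exceeds that of $B(i_2,a_2)$ by at least
$$G+\frac1{6\alpha}-\frac1{2\beta}\ge G+\frac1{8\alpha}.$$
The distance between the two centres is at most
$$\sqrt{G^2+4m^2}\le G+\frac{2m^2}{G}\le G+\frac{8m^2}{\gamma}\le G+\frac1{18\alpha},$$
because $\gamma\ge144m^2\alpha$. This proves (M2). ∎

*Proof of Theorem 1.* Throughout, take $I$ large enough for $I^d$ to contain the construction. For (a), apply Lemmas 2 and 3 with $q=m$, $p$ sufficiently small and $L$ sufficiently large.

For (b), let $\lambda=\log\log\rho$ and $m'=\min\{m,\lceil\lambda^2\rceil\}$. Use the planar mask for $m'$ candidates with length
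$$L=1+\left\lfloor\frac{\log\rho}{\log(12m')}\right\rfloor,$$
and place the other candidates outside all balls. The radius ratio is at most $\rho$. Apply Lemma 2 with $m'$ in place of $m$, with $p=1/\mu$, and with $q=\min\{m,\lfloor\lambda-\sqrt\lambda\rfloor\}\le m'$. As $\mu\to\infty$, we have $q\ge(1-o(1))\mu$, $k/m'\to0$, $pq/m'\to0$, and
$$2^{q+1}/L\le2^{1-\sqrt\lambda}\log\big(12\lceil\lambda^2\rceil\big)\to0.$$
The claim follows. ∎

The proof of part (a) uses many empty ballots and very large balls. Neither is needed to rule out a bound independent of $m$.

**Corollary 1.** *Fix $d\ge3$ and $\rho>1$, and let $m\ge\max\{4k,64\}$. For every $p\in(0,1]$, there is a $(d,\rho)$-ball model of the form $\mathcal D_p$ in which zero-error JR has cost at least $\lfloor m/8\rfloor/8$. There is also one with cost at least $\lfloor\log m\rfloor/8$ in which all candidates and centres have integer coordinates of size $O_\rho(m^3)$.*

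*Proof.* Here $(1-1/k)(1-k/m)\ge3/8$. For the first claim, apply Lemmas 2 and 3(a) with $q=\lfloor m/8\rfloor$ and $L=2^{q+4}$. For the second, use $q=\lfloor\log m\rfloor\le m/8$ and $L=16m$. ∎

**Example 1.** For $p=1$, every voter approves exactly one uniformly random candidate. For $p=1/2$, the ballots are distributed exactly as in the uniform RIV model with $m$ equally likely segments and one candidate at the midpoint of each. On the line, the algorithm of [14] elicits these ballots with $O(\log m)$ queries per voter. When the same ballots come from the nearly congruent balls of Corollary 1, even JR requires $\Omega(m)$ queries per voter.

## 6 Finding Core Committees for Ball Models

We now show that the cases left open by Theorem 1 admit few queries.

**Theorem 2.** *Let $n\ge4k^2(k+1)^2\ln m$. Every $(2,\rho)$-ball model has a zero-error core algorithm of cost at most $\log\log(2\rho)+O(k^2)$.*

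**Theorem 3.** *Let $n\ge4k^2(k+1)^2\ln m$. Every $(d,1)$-ball model has a zero-error core algorithm of cost $O_d(\log k)$. Conversely, for every $d$, every $n$ and every $m\ge k^2$, there is a $(d,1)$-ball model in which zero-error JR has cost at least $\log k-1$.*

Both algorithms guess the committee of Lemma 1 and then try to verify it. We first reduce verification to a task that involves one voter.

### 6.1 Guessing and Verifying

Put $\varepsilon=1/(4k(k+1))$.

**Definition 4.** Given a committee $W$, a *$q$-query sketch* is a randomized procedure that puts at most $q$ queries to a voter $v$. It always returns a set $U$ with $A(v)\subseteq U\subseteq C$ and a number $u\le|A(v)\cap W|$. It *errs on* a candidate $c$ if $c\in U\setminus A(v)$ or $u<|A(v)\cap W|$.

**Lemma 4.** *Suppose that, for every committee $W$ and every distribution $\nu$ on $C$, some $q$-query sketch errs with probability at most $\varepsilon$ when $A^*(v)\sim\mathcal D$ and $c\sim\nu$ are drawn independently. If $n\ge4k^2(k+1)^2\ln m$, then there is a zero-error core algorithm of cost at most $q+2$.*

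*Proof.* Take $W$ from Lemma 1. Since $C$ is finite, the minimax theorem gives a mixture of sketches that errs on each fixed candidate with probability at most $2\varepsilon$. Run it independently on every voter, obtaining pairs $(U_v,u_v)$.

Output $W$ if, for every nonempty $T\subseteq C$, fewer than $|T|n/k$ voters have $|U_v\cap T|>u_v$. Every voter who prefers $T$ to $W$ is counted here, so $W$ is then in the core. Otherwise, ask every voter about every candidate and output a core committee, which exists by [3].

A voter is counted for $T$ only if she prefers $T$ to $W$ or the sketch errs on a member of $T$. This has probability at most
$$\frac{|T|}{k+1}+2\varepsilon|T|=\frac{|T|}{k}-2\varepsilon|T|.$$
By Hoeffding's inequality [9], the test for $T$ fails with probability at most $\exp(-8n\varepsilon^2|T|^2)\le m^{-2|T|}$. Summing over $T$, some test fails with probability at most $\sum_{t\ge1}m^{-t}\le2/m$. Full elicitation therefore adds at most 2 to the cost. ∎

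### 6.2 The Plane

The planar mask hides the ballot behind the scale of the radius. We show that this is the only obstacle to a bound independent of $m$. The key lemma concerns discs of comparable radii, each containing a candidate that the others miss. It says that two of the discs can be told apart by a hull query built from the candidates of the *remaining* discs.

**Lemma 5.** *There is an absolute constant $N$ with the following property. For every finite $C\subset\mathbb R^2$, one can assign to each $T\subseteq C$ with $|T|\le5$ a family $\mathcal Q(T)$ of at most $N$ polyhedra so that the following holds.*

*Let $c_1,\dots,c_N\in C$, and let $D_1,\dots,D_N$ be open discs with radii in $[1,4]$ such that $c_i\in D_j$ if and only if $i=j$. Then there are indices $j,l$, a set $T\subseteq\{c_i:i\ne j,l\}$ with $|T|\le 5$, and $H\in\mathcal Q(T)$ such that $D_j\subseteq H$ and $D_l\not\subseteq H$.*

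The proof is in Appendix A.

*Proof of Theorem 2.* Fix $W$ and $\nu$. We construct a sketch whose error probability is at most $\varepsilon$ for every fixed disc $D=A^*(v)$ with radius in the permitted range. Lemma 4 then gives the theorem. Scale so that the radius $r$ of $D$ lies in $[1,\rho]$. We obtain $u=|A(v)\cap W|$ with $k$ point queries, and compute $U$ in two stages.

*Stage 1: estimating the radius.* Let $S$ be the open axis-parallel square circumscribed about $D$. Draw $t=\lceil10/\varepsilon\rceil$ candidates independently from $\nu$. For each, query the four closed halfplanes bounded by the horizontal and vertical lines through it. A candidate lies in $S$ exactly when none of its four halfplanes contains $D$.

If no sampled candidate lies in $S$, we stop. We return as $U$ the candidates that lie in the interior of every queried halfplane containing $D$. As $D$ is open, $U\supseteq A(v)$.

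To bound the probability of stopping here and erring, add the test candidate $c\sim\nu$ to the sample. Call one of these $t+1$ draws *bad* if no other draw lies in $S$, and it belongs to the set $U$ computed from the other draws. At most one bad draw lies in $S$. If a bad draw lies outside $S$, then one of its four halfplanes contains $D$. This halfplane must be strictly smaller than every other draw's halfplane of the same orientation that contains $D$. So there are at most five bad draws. By symmetry, we stop and err with probability at most $5/(t+1)\le\varepsilon/2$.

Suppose now that a sampled candidate lies in $S$. The smallest axis-parallel square centred at it and containing $D$ has half-side $R\in[r,2r)$. Binary search with hull queries finds the least integer $e$ with $R\le2^e$, using $\log\log(2\rho)+O(1)$ queries. Then $2^{e-2}\le r\le2^e$. We rescale the plane so that $r\in[1,4]$, and take the families $\mathcal Q(T)$ from Lemma 5.

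*Stage 2: excluding candidates.* At any time, let $U$ consist of the candidates that lie in some open disc with radius in $[1,4]$ that is consistent with the answers so far. Thus $U\supseteq A(v)$. Put $M=4N$. In round $i=0,1,\dots$, we do the following.

1. Draw $t_i=4M\cdot2^i$ candidates independently from $\nu$, and make a point query for each.
2. If at least $M$ draws lie in $U\setminus D$, where $U$ is as at the start of the round, take the first $M$ of them. Query every polyhedron in $\mathcal Q(T)$, for every set $T$ of at most five of these $M$ candidates.

Let $w_i=\nu(U\setminus D)$ at the start of round $i$, and condition on the history up to that point.

If step 2 is carried out, its $M$ candidates are independent draws from $\nu$ conditioned on $U\setminus D$. Add one more such draw. Call one of the $M+1$ draws *bad* if some open disc with radius in $[1,4]$

- contains this draw and none of the other $M$ draws, and
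- agrees with $D$ on all polyhedra in $\mathcal Q(T)$, for all sets $T$ of at most five of the other draws.

There are fewer than $N$ bad draws. Otherwise Lemma 5 would give two of the corresponding discs that disagree on a query on which both agree with $D$.

The extra draw can remain in $U$ only if it is bad. By symmetry, this has probability at most $N/(M+1)\le1/4$. Therefore, conditionally on the history,
$$\mathbb E[w_{i+1}]\le\frac{w_i}4+w_i\Pr[\mathrm{Bin}(t_i,w_i)<M]\le\frac{w_i}4+\frac M{t_i+1}.$$
The last step follows by summing the identity
$$w\Pr[\mathrm{Bin}(t,w)=j]=\frac{j+1}{t+1}\Pr[\mathrm{Bin}(t+1,w)=j+1]$$
over $j<M$. Since $w_0\le1$ and $M/(t_i+1)\le2^{-i}/4$, induction gives $\mathbb E[w_i]\le2^{-i}$.

We return $U$ after $\lceil\log(2/\varepsilon)\rceil$ rounds, so this stage errs with probability at most $\varepsilon/2$. Each round makes $O(1)$ hull queries. Apart from the binary search, the sketch thus makes $k+O(1/\varepsilon)=O(k^2)$ queries. ∎

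### 6.3 Equal Radii

When the radius is known, hull queries can compare the voter's distances to two candidates. To make many comparisons at once, we use the weighted cutting theorem [6, 12]. It states that, given finitely many weighted hyperplanes, $\mathbb R^d$ can be subdivided into $O_d(1)$ possibly unbounded simplices so that the hyperplanes meeting the interior of any one simplex carry at most $1/8$ of the total weight.

*Proof of Theorem 3.* Let $r$ be the common radius and $x$ the voter's centre. For a unit vector $e$, her ball lies in $\{z:\langle e,z\rangle\le b+r\}$ if and only if $\langle e,x\rangle\le b$. So two hull queries determine the sign of any affine function at $x$.

Given a finite weighted family of affine functions, $O_d(1)$ queries determine the signs at $x$ of all but $1/8$ of them by weight. Indeed, constant functions have known signs. Take a cutting for the zero sets of the others, and compare $x$ with every facet hyperplane. If $x$ is interior to a simplex, we are done. Otherwise $x$ lies on a known hyperplane, and we recurse within it.

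Now fix $W$ and $\nu$. Give candidate $c$ weight $\nu(c)+\mathbb 1[c\in W]$, so that the total weight is $k+1$. Let $Y$ be the set of candidates whose approval is still unknown. While $Y$ has positive weight, a round draws a pivot $c\in Y$ with probability proportional to its weight and makes a point query for it. It then applies the procedure above to the affine functions
$$x\mapsto|x-c'|^2-|x-c|^2,\qquad c'\in Y.$$
If $c$ is approved, so is every candidate at least as close to $x$. If $c$ is disapproved, so is every candidate at least as far from $x$.

Let $\alpha$ be the approved fraction of the weight of $Y$, and draw $c'$ independently in the same way as $c$. One of the two implications applies to $c'$ with probability at least $\alpha^2/2+(1-\alpha)^2/2\ge1/4$. The sign for $c'$ remains unknown with probability at most $1/8$. Hence a round removes at least $1/8$ of the weight of $Y$ in expectation.

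After $O(\log k)$ rounds, the expected weight of $Y$ is at most $\varepsilon$. Let $U$ consist of $Y$ and the candidates known to be approved, and let $u$ count the members of $W$ known to be approved. The error probability is at most $\mathbb E[\nu(Y)+|Y\cap W|]\le\varepsilon$. Lemma 4 gives the upper bound.

The lower bound is a routine entropy argument. Place $k^2$ candidates far apart, and let each voter's region be the unit ball around a uniformly random one. Place any other candidates outside these balls. As in Lemma 2, assume that the algorithm is deterministic.

Let $X_v$ be the set of the $k^2$ positions that are consistent with the answers of $v$ at termination. By the argument for (1), each unelected candidate lies in fewer than $n/k$ sets $X_v$. Hence $\sum_v|X_v|\le kn+k^2\cdot n/k=2kn$. By the AM–GM inequality, each complete sequence of answers has probability
$$\prod_{v\in V}\frac{|X_v|}{k^2}\le\Big(\frac2k\Big)^n.$$
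These sequences form a binary prefix code with entropy at least $n\log(k/2)$. Their expected length is therefore at least $n(\log k-1)$. ∎

The upper bound used the common radius only to test on which side of a hyperplane the centre lies. This suggests a way around Theorem 1.

**Corollary 2.** *Suppose that we may also ask a voter whether her centre is at least as close to $y$ as to $y'$, for arbitrary $y,y'\in\mathbb R^d$. If $n\ge4k^2(k+1)^2\ln m$, then every $(d,\rho)$-ball model has a zero-error core algorithm of cost $O_d(\log k)$, independently of $\rho$.*

## 7 Conclusion and Future Work

For Euclidean balls in dimension $d\ge2$, with a fixed radius ratio and a large electorate, point and hull queries guarantee proportionality at a cost independent of $m$ in exactly two cases: the plane, and equal radii. In every other case the worst-case cost is linear in $m$ for fixed $k$. By Corollary 2, this is a limitation of the queries, and comparisons between hypothetical positions remove it.

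Our planar bounds are tight up to a constant factor for fixed $k$, but we have not determined the dependence on $k$. For fixed $\rho>1$ and $m\ge k^2$, the cost lies between $\log k-1$ and $O(k^2)$. The constant in Theorem 2 comes from Ramsey's theorem, and its queries may have on the order of $m$ sides, so a practical planar algorithm would be valuable. It would also be interesting to know how much point queries help when they may be asked at positions where there is no candidate.

# Appendix

## A Proof of Lemma 5

Let $K$ be a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ do not depend on $K$. Fix a set of $O(K)$ orthonormal frames, closed under reversing the first axis, such that every direction is within angle $1/K$ of the second axis of some frame.

Below we construct $H$ by one of a fixed number of recipes. Each recipe uses only $C$, one of these frames, and an ordered list of at most five of the points $c_i$. We let $\mathcal Q(T)$ contain all polyhedra that the recipes produce from orderings of $T$. Then $|\mathcal Q(T)|=O(K)$. We choose $N$ large enough to exceed this bound and to allow the subsequence extractions that follow. Each point keeps its disc when we relabel.

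### A.1 Passing to a Regular Subsequence

*Rapid growth.* A finite planar set of diameter $\Delta>0$ can be split into $O(K^2)$ parts of diameter at most $\Delta/(4K)$. Let $P$ be a part with the most points. One endpoint of a diameter is at distance at least $\Delta/4\ge K\operatorname{diam}P$ from $P$. Put this point last and recurse in $P$. If $N$ is large, we obtain a sequence of any desired constant length with
$$\operatorname{dist}(c_{i+1},\{c_1,\dots,c_i\})\ge K\operatorname{diam}\{c_1,\dots,c_i\}.\tag{2}$$
Subsequences inherit this property.

*Small diameter.* Let $H$ be the axis-parallel square with centre $c_2$ and half-side $|c_2-c_3|+8$. It contains $D_1$. If the last point $c$ of the sequence lies outside $H$, then $H$ does not contain its disc, and we are done with $T=\{c_2,c_3\}$. Otherwise (2) gives $|c-c_2|\le\sqrt2\,(|c-c_2|/K+8)$, so $|c-c_2|\le12$. We discard $c$. By (2), the remaining points have diameter at most $12/K$.

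*Coordinates.* Let $x_j$ be the centre of $D_j$. This disc misses a point within distance $12/K$ of $c_j$, so $1-12/K\le|c_j-x_j|<4$. By the pigeonhole principle, we may assume that all vectors $c_j-x_j$ are within angle $1/K$ of the second axis of one frame. Use this frame, with one of the points as the origin, and write $c_i=(\theta_i,h_i)$.

Every centre has first coordinate $O(1/K)$ and lies below all the points. Over $J=[-1/10,1/10]$, the upper boundary of $D_j$ is thus the graph of a function $f_j$ with
$$\tfrac14\le-f_j''\le2,\qquad f_j'(0)=O(1/K).\tag{3}$$
The hypothesis of the lemma becomes
$$h_j<f_j(\theta_j),\qquad h_i\ge f_j(\theta_i)\quad(i\ne j).\tag{4}$$
If $\tau$ is a line of slope $O(1/K)$, the upper tangent of $D_j$ parallel to $\tau$ touches the disc over $J$. Hence $D_j$ lies below $\tau$ if and only if $f_j\le\tau$ on $J$.

For $i\ne j$, (4) gives
$$f_i(\theta_j)-f_i(\theta_i)<h_j-h_i<f_j(\theta_j)-f_j(\theta_i).\tag{5}$$
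So $\theta_i\ne\theta_j$, and the slope $s_{ij}$ of the segment $c_ic_j$ is $O(1/K)$. By the Erdős–Szekeres theorem, and after reversing the first axis if necessary, we may assume that the $\theta_i$ increase.

*Homogeneity.* For $a<b<e$, define
$$\kappa_{abe}=\frac{2(s_{ab}-s_{be})}{\theta_e-\theta_a}.$$
This is $-2$ times the second divided difference of the three points. By (4), it is less than the corresponding quantity for $f_b$, so (3) gives $\kappa_{abe}\le2$.

For four indices, let $\chi(a,b,e,z)$ be the determinant whose rows are $(1,\theta_i,h_i,\theta_i^2+h_i^2)$ for $i=a,b,e,z$, in this order. By Ramsey's theorem, we may keep 50 points such that:

- all $\kappa_{abe}$ lie in the same one of the ranges $(-\infty,-4)$, $[-4,1/10)$ and $[1/10,2]$;
- either $\chi\le0$ on all increasing quadruples, or $\chi>0$ on all of them.

Relabel these points $c_1,\dots,c_{50}$ and move the origin to $c_1$. The estimates above remain valid. By (2),
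$$0=\theta_1<\theta_2<\dots<\theta_{50},\qquad\theta_i\le\frac2K\,\theta_{i+1}.\tag{6}$$
Write $s_i=s_{i,i+1}$. For $2\le i\le49$, the mean value theorem, (3) and (5) give
$$s_{i-1}-2(\theta_i-\theta_{i-1})\le f_i'(\theta_i)\le s_i+2(\theta_{i+1}-\theta_i).\tag{7}$$

### A.2 Case Where All $\kappa_{abe}<-4$

Here the chain of points bends away from the discs, and a halfplane tells two discs apart. We have $s_i-s_{i-1}>2(\theta_{i+1}-\theta_{i-1})$. So the slopes increase, and (7) yields
$$s_{i-2}\le f_i'(\theta_i)\le s_{i+1}\qquad(3\le i\le48).\tag{8}$$
Choose $j\in\{3,\dots,48\}$ that minimizes $s_{j+1}-s_{j-2}$, and call the minimum $\lambda$. Let $\tau$ be the line through $c_{j-2}$ and $c_{j-1}$, and let $H$ be the closed halfplane below $\tau+8\lambda^2$. It is determined by the frame and $T=\{c_{j-2},c_{j-1},c_{j+1},c_{j+2}\}$. Put $F_i=f_i-\tau$.

By (8), $0\le F_j'(\theta_j)\le\lambda$. Since $2(\theta_j-\theta_{j-1})\le\lambda$, (3) gives $0\le F_j'(\theta_{j-1})\le2\lambda$. Also $F_j(\theta_{j-1})\le0$ by (4). Hence, on $J$,
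$$F_j(\theta_{j-1}+t)\le2\lambda|t|-t^2/8\le8\lambda^2,$$
so $D_j\subseteq H$.

Let $l=j+18$ if $j\le23$, and $l=j-21$ otherwise. Then $3\le l\le48$ and $c_l\notin T$. The slopes increase by at least $\lambda$ in every three steps. So (8) gives, respectively,
$$F_l'(\theta_l)\ge s_{j+16}-s_{j-2}\ge6\lambda\qquad\text{or}\qquad F_l'(\theta_l)\le s_{j-20}-s_{j-2}\le-6\lambda.$$
As the slopes increase, $c_l$ lies on or above $\tau$, and so $F_l(\theta_l)>0$. For $t=F_l'(\theta_l)/2=O(1/K)$, (3) gives
$$F_l(\theta_l+t)>F_l'(\theta_l)\,t-t^2=F_l'(\theta_l)^2/4\ge9\lambda^2.$$
Thus $D_l\not\subseteq H$.

### A.3 Case Where All $\kappa_{abe}\ge-4$

Here we tell $D_3$ from $D_8$ using tangents to a concave curve. Since $|\kappa_{abe}|\le4$, we have $|s_i-s_{i-1}|\le2\theta_{i+1}$. Together with (3) and (7), this gives
$$f_3'(0)=s_1+O(\theta_4),\qquad s_4=s_1+O(\theta_5).\tag{9}$$

**Claim.** *There is a function $g$ on $J$, determined by the frame and at most three of the points other than $c_3$ and $c_8$, such that:*

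1. *$1/20\le-g''\le3$ and $g'(0)=s_1+O(\theta_5)$;*
2. *$f_3\le g$ on $[\theta_6,\theta_{10}]$;*
3. *$g(\theta_8)\le h_8$.*

We first show that the claim finishes the proof. For each member of $C$ whose first coordinate $\theta^*$ lies in $[\theta_7,\theta_9]$, take the closed halfplane below the tangent to $g$ at $\theta^*$. Let $H$ be the intersection of these halfplanes. It is determined by $C$, the frame, $c_7$, $c_9$ and the points that define $g$.

By property 3, $c_8$ lies on or above the tangent at $\theta_8$. Since $D_8$ is open and contains $c_8$, we have $D_8\not\subseteq H$.

Now let $\tau$ be the tangent at any $\theta^*\in[\theta_7,\theta_9]$. By (3), (6), (9) and property 1, for large $K$,
$$(f_3-\tau)'(\theta_6)\ge\frac{\theta^*}{20}-2\theta_6-O(\theta_5)>0,$$
$$(f_3-\tau)'(\theta_{10})\le3\theta^*-\frac{\theta_{10}}4+O(\theta_5)<0.$$
So the concave function $f_3-\tau$ attains its maximum in $[\theta_6,\theta_{10}]$. There $f_3\le g\le\tau$, by property 2 and the concavity of $g$. Hence $D_3\subseteq H$, as required.

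*Proof of the claim when all $\kappa_{abe}\in[-4,1/10)$.* Take $g(\theta)=s_1\theta-\theta^2/16$, which is determined by $c_1$ and $c_2$. Property 1 is immediate. Since $f_3(0)\le0$, we obtain from (3), (6) and (9) that
$$f_3(\theta)\le s_1\theta+O(\theta_4)\,\theta-\theta^2/8\le g(\theta)\qquad\text{for }\theta\in[\theta_6,\theta_{10}].$$
This is property 2. Property 3 follows from Newton's interpolation formula:
$$h_8=s_1\theta_8-\tfrac12\kappa_{1,2,8}\,\theta_8(\theta_8-\theta_2)\ge s_1\theta_8-\theta_8^2/20\ge g(\theta_8).$$

*Proof of the claim when all $\kappa_{abe}\in[1/10,2]$.* Every increasing triple is now oriented clockwise. For $a<b<e$, the determinant $\chi(a,b,e,z)$ is the product of two factors: the orientation determinant of $c_a,c_b,c_e$, which is negative, and the power of $c_z$ with respect to the circle through these three points. So $c_z$ lies on or outside this circle if and only if $\chi(a,b,e,z)\le0$. We choose a circle $\Gamma$ as follows.

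- If $\chi\le0$ on increasing quadruples, let $\Gamma$ pass through $c_2,c_4,c_5$. Then $\chi(2,4,5,3)=\chi(2,3,4,5)\le0$ and $\chi(2,4,5,8)\le0$.
- If $\chi>0$ on increasing quadruples, let $\Gamma$ pass through $c_4,c_5,c_{10}$. Then $\chi(4,5,10,3)=-\chi(3,4,5,10)<0$ and $\chi(4,5,10,8)=-\chi(4,5,8,10)<0$.

With either choice, $c_3$ and $c_8$ lie on or outside $\Gamma$.

The circle through $c_a,c_b,c_e$ has curvature
$$\frac{2\sin(\arctan s_{ab}-\arctan s_{be})}{|c_a-c_e|}=(1+O(1/K))\,\kappa_{abe},$$
which lies in $[1/11,\,2.1]$. The circle $\Gamma$ contains the short, almost horizontal chord $c_4c_5$, and its three defining points are in clockwise order. So its centre has first coordinate $O(1/K)$ and lies below all the points.

Let $g$ describe the upper arc of $\Gamma$ over $J$. The curvature bounds give $1/20\le-g''\le3$. Moreover, $g'$ equals $s_4$ somewhere in $(\theta_4,\theta_5)$, so (9) gives property 1. Since $c_8$ lies on or outside $\Gamma$, property 3 holds.

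For property 2, note that $f_3-g$ is positive at $\theta_3$, because $f_3(\theta_3)>h_3\ge g(\theta_3)$. By (4), it is nonpositive at the first coordinates of the three points that define $\Gamma$. Suppose that it is positive at some $\theta\in[\theta_6,\theta_{10}]$.

- With the first choice of $\Gamma$, it has a zero in each of $[\theta_2,\theta_3)$, $(\theta_3,\theta_4]$ and $[\theta_5,\theta)$.
- With the second choice, it has a zero in each of $(\theta_3,\theta_4]$, $[\theta_5,\theta)$ and $(\theta,\theta_{10}]$.

In both cases the distinct circles $\Gamma$ and $\partial D_3$ would share three points, which is impossible. This proves the claim, and with it Lemma 5. ∎
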